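# DETERMINISTIC SUBLINEAR-TIME APPROXIMATION OF MATRIX GAMES OF BOUNDED VC DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a deterministic algorithm for $(m,n)$-matrix games with payoffs in $[-1,1]$ whose threshold matrices have VC dimension at most $d$. For fixed $d$ and $\varepsilon>0$, it finds $\varepsilon$-optimal strategies, and the value to within $\varepsilon$, in $(m+n)^{1+o(1)}$ time. This is sublinear in the input size when $m$ and $n$ are comparable. With another setting of one parameter, the algorithm takes quasi-polynomial time but reads only $(m+n)\exp\{O((\log\log(m+n))^2)\}$ payoffs. For unrestricted games, Grigoriadis and Khachiyan proved that sublinear time requires randomization. We obtain a dichotomy for every class of $\pm1$ games closed under deleting and permuting strategies. At fixed accuracy $\varepsilon<1/2$, approximating the value of an $(n,n)$-game deterministically takes $\Omega(n^2)$ time if the class contains all $\pm1$ games, and $n^{1+o(1)}$ time otherwise. We also show that an exponential dependence on $d$ is unavoidable.

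**Key words.** derandomization, expander graphs, matrix completion, matrix games, query complexity, VC dimension

## 1. Introduction.

Let $A=[a_{ij}]\in[-1,1]^{mn}$, $m,n\ge2$, be a *matrix game* of *value* $v^*$, in which the row player maximizes. We seek probability vectors $x\in\mathbb R^n$ and $y\in\mathbb R^m$ such that

$$\max_i\,(Ax)_i-\min_j\,(A^Ty)_j\le\varepsilon, \tag{1.1}$$

together with the two numbers on the left. These numbers enclose $v^*$, so $x$ and $y$ are $\varepsilon$-*optimal* and $v^*$ is determined to within $\varepsilon$. Reading an entry of $A$ has unit cost, as does real arithmetic, including rounding, square roots and exponentials.

Grigoriadis and Khachiyan [10] solved this problem in $O(\varepsilon^{-2}(m+n)\log(m+n))$ expected time by a randomized form of fictitious play. They also proved that a deterministic algorithm needs $\lfloor m/2\rfloor n$ entries to find the value of a $\pm1$ game with error below $1/2$. Their adversary is free to create any pattern of signs. This raises the question: *on which classes of games is randomization needed for sublinear time?* We show that among the classes of $\pm1$ games closed under taking subgames there is only one, the class of all games. If a single subgame is forbidden, a deterministic algorithm comes within a factor $(m+n)^{o(1)}$ of the randomized one at every fixed accuracy.

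A *sign matrix* is a matrix with entries $\pm1$. A set of $t$ columns is *shattered* if the rows show all $2^t$ sign patterns on it, and likewise with rows and columns exchanged. The *(VC) dimension* of a sign matrix is the largest size of a shattered set of rows or of columns. The dimension of a real matrix $A$ is the largest dimension of its *threshold matrices*

$$A^{>\theta}_{ij}=+1\ \text{ if } a_{ij}>\theta,\qquad A^{>\theta}_{ij}=-1\ \text{ otherwise}. \tag{1.2}$$

Deleting or repeating rows and columns does not increase the dimension. A matrix of rank $r$ has dimension at most $r+1$. A sign matrix that avoids some $s\times s$ submatrix, in every ordering of rows and columns, has dimension less than $2s$. Indeed, if $2s$ columns are shattered, any $s\times s$ pattern can be placed on the first $s$ of them, while the other $s$ keep the rows distinct. The same holds for shattered rows.

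We prove that for fixed $d$ and $\varepsilon$, problem (1.1) can be solved deterministically in $(m+n)^{1+o(1)}$ time for all games of dimension at most $d$. If only the entries read are counted, the factor $(m+n)^{o(1)}$ can be reduced to $\exp\{O((\log\log(m+n))^2)\}$.

We know of no earlier deterministic $o(mn)$ bound for these games. The sublinear methods that followed [10], such as [6], are randomized, and Fearnley and Savani [7] proved a quadratic deterministic lower bound for finding approximate equilibria. The deterministic method of Karmarkar, O'Carroll and Sidford [14] uses only $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, but these involve the whole matrix. Deterministic sublinear results are known under other hypotheses. A strict saddle point can be found in $O(n\log n)$ time [5]. The entries on the edges of an expander determine a matrix approximately if its factorization norm [12] or its nuclear norm [4] is small. Bounded dimension does not control these norms: the incidence matrix of a projective plane with $N$ points has dimension 2 and nuclear norm of order $N^{5/4}$. Finally, the columns of a matrix of bounded dimension fall into a few tight clusters [1], [11], [16], and Fox, Pach and Suk [8] compute such clusters deterministically in quadratic time.

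Our main tool is an explicit set of $N^{1+o(1)}$ positions from which *every* $N\times N$ sign matrix of bounded dimension can be recovered, apart from a small fixed fraction of its entries. Such a set has to be far from random. A random set of $N^{2-3/s}$ positions is unlikely to contain a complete $s\times s$ block. The matrix that equals $+1$ exactly on those positions then has dimension less than $2s$, and the sample cannot tell it from the matrix of all ones.

We write row and column indices with $8d$ digits and take one sample for each digit, consisting of the entries whose row and column digits are adjacent in an expander. Any one of these samples can be entirely misleading. But $d+1$ of them can rarely mislead in the same place, because that would force more sign patterns than dimension $d$ allows. Each sample is a union of smaller square submatrices, so the construction can be repeated inside them. In spirit this resembles the recovery of low-sensitivity Boolean functions by repeated majority votes [9].

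Section 2 analyzes the samples, and Section 3 gives the reconstruction algorithm for sign matrices. Section 4 uses it to remove the random choices from the method of [10]. The last section contains a lower bound in terms of $d$.

## 2. Sampling a sign matrix by digits.

We use three known facts. In the first two, $F$ is a sign matrix of dimension at most $d$, where $d\ge1$.

* (Sauer [17].) On any $t\ge d$ columns, the rows of $F$ show at most $(3t/d)^d$ patterns.
* (Haussler [11].) For $0<\delta\le1$, a set of columns of $F$ that pairwise differ in more than a fraction $\delta$ of the rows has at most $(30/\delta)^d$ members.
* (Margulis, Gabber and Galil; see [13, Section 8].) For every perfect square $b$ there is an explicit 8-regular multigraph on $b$ vertices whose random walk has all nontrivial eigenvalues of modulus at most $5\sqrt2/8$. For $0<\lambda<1$, a suitable power $H$ of this graph has degree $\Delta\le8\lambda^{-17}$ and eigenvalue bound $\lambda$.

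Let $F$ have order $N=4^\ell$. Put $k=8d$, assume $\ell\ge k$, and let $b=4^{\lfloor\ell/k\rfloor}$. Identify the rows, and also the columns, with $[b]^k\times[N/b^k]$, where $[b]=\{1,\dots,b\}$. The first $k$ coordinates of a row $i$ are its *digits* $i_1,\dots,i_k$, and similarly for a column $j$. For each $s\in[k]$ and each of the $b\Delta$ arcs $(u,v)$ of $H$, form the *block*

$$Q=\{i\mid i_s=u\}\times\{j\mid j_s=v\}. \tag{2.1}$$

Counted with multiplicity, there are $kb\Delta$ blocks, each of order $N/b$.

Let $\mu$ be the uniform distribution on all positions. Let $\nu_s$ be the distribution of a uniform position in a uniform block belonging to digit $s$, and let $\nu=(\nu_1+\dots+\nu_k)/k$. All these distributions have uniform marginals. For functions on the rows or on the columns, the expectation $E$, inner products and norms refer to the uniform probability measure, and $\|\cdot\|$ is the $L_2$ norm. For $f$ and $g$ with values in a Euclidean space,

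$$\big|E_{\nu_s}[f(i)\cdot g(j)]-Ef\cdot Eg\big|\le\lambda\|f\|\,\|g\|. \tag{2.2}$$

This follows by averaging $f$ and $g$ over all coordinates but the $s$th and applying the eigenvalue bound. Hence (2.2) also holds for $\nu$.

The first lemma says that in almost every row, at most about a quarter of the sample misrepresents a cluster of similar columns.

**LEMMA 1.** *Let $F$ have dimension at most $d$, and let $c$ be one of its columns. Let $Z$ be a set of $zN>0$ columns, each differing from $c$ in at most $\delta N$ rows. Define*

$$\psi(i)=z^{-1}\Pr\nolimits_\nu[\,j\in Z,\ F_{ij}\ne c_i\mid i\,].$$

*Then for every integer $h\ge1$,*

$$E\max\{\psi-1/4,\,0\}\le2^{18d}\big(1/h+h\delta+h\lambda/\sqrt z\big). \tag{2.3}$$

*Proof.* Define $\psi_s$ in the same way with $\nu_s$ in place of $\nu$, so that $\psi$ is the average of the $\psi_s$. Put

$$w_s(i)=z^{-1}\Pr\nolimits_{\nu_s}[\,j\in Z\mid i\,],\qquad\omega=\lambda/\sqrt z.$$

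Then $0\le\psi_s\le w_s$ and $Ew_s=1$, and $w_s$ depends only on the digit $i_s$. Applying (2.2) to $f=w_s-1$ and $g=1_Z$ gives $\|w_s-1\|\le\omega$.

Fix a set $D$ of $d+1$ digit positions and consider the following experiment.

1. Draw columns $j^{s,a}$, for $s\in D$ and $a\in[h]$, independently and uniformly from $Z$.
2. Independently, draw uniform indices $a_s\in[h]$ for $s\in D$. Call the $d+1$ draws $j^{s,a_s}$ *planted*.
3. Draw a row $i$. For $s\in D$, its digit $i_s$ is a random $H$-neighbor of the $s$th digit of $j^{s,a_s}$. Its other coordinates are uniform.

If $H(u,v)$ denotes the symmetric transition probability of $H$, then $\nu_s(j\mid i)=bH(i_s,j_s)/N$. Therefore the probability of obtaining row $i$ and planted columns $(j^s)_{s\in D}$ is

$$\frac{b^{d+1}}N\prod_{s\in D}\frac{1_Z(j^s)}{zN}H(i_s,j^s_s)=\frac1N\prod_{s\in D}\frac{1_Z(j^s)\,\nu_s(j^s\mid i)}z. \tag{2.4}$$

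Say that a drawn column $j$ *errs* if $F_{ij}\ne c_i$. By (2.4), the probability that all planted columns err is $E\prod_{s\in D}\psi_s$.

Also by (2.4), the row $i$ has density $\prod_{s\in D}w_s$. Under the uniform measure the $w_s$ are independent, nonnegative and of mean one, so $E|\prod_{s\in D}w_s-1|\le(d+1)\omega$. Given the indices $a_s$, an unplanted column is independent of $i$. It thus errs with probability at most $\delta+(d+1)\omega$.

Now consider the event that the draws that err are *exactly* the planted ones. In this event, the pattern of row $i$ on the drawn columns and on $c$ determines the vector $(a_s)$. Fix the outcome of step 1. At most $(d+1)h+1\le3dh$ columns are involved, so by Sauer's bound the event is possible for at most $(9h)^d$ vectors $(a_s)$. But $(a_s)$ is uniform over $h^{d+1}$ vectors. The event therefore has probability at most $9^d/h$, and

$$E\prod_{s\in D}\psi_s\le\frac{9^d}h+(d+1)h\big(\delta+(d+1)\omega\big)\le9^d(1/h+h\delta+h\omega). \tag{2.5}$$

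Call a row *bad* if $\psi_s(i)>1/8$ for at least $d+1$ values of $s$. Since $\binom k{d+1}8^{d+1}\le2^{14d}$, Markov's inequality and a union bound over $D$ show that the fraction of bad rows is at most $2^{14d}$ times the right side of (2.5). Put $\zeta=k^{-1}\sum_s|w_s-1|$, so that $E\zeta\le\omega$. In every row, $\psi\le1+\zeta$. In a row that is not bad,

$$\psi\le1/8+d/k+\zeta=1/4+\zeta.$$

The left side of (2.3) is thus at most $\omega$ plus the fraction of bad rows. The lemma follows because $2^{14d}9^d+1\le2^{18d}$. □

Given a tolerance $\gamma\in(0,1)$, we now fix

$$h=\lceil2^{18d+5}/\gamma\rceil,\qquad\delta=h^{-2},\qquad K=(30h^2)^d,\qquad\lambda=(hK)^{-2}. \tag{2.6}$$

Call a sign matrix *simple* if it has at most $K$ distinct columns. The next lemma shows that a simple matrix which fits the sample almost optimally is close to $F$, even if the sample is so corrupted that no simple matrix fits it well.

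**LEMMA 2.** *If $F$ has dimension at most $d$, there is a simple matrix $B$ with $\mu(F\ne B)\le\gamma$ such that for every simple matrix $C$,*

$$\mu(B\ne C)\le E_\nu\big[F_{ij}(B_{ij}-C_{ij})\big]+\gamma. \tag{2.7}$$

*Proof.* Take a maximal set of columns of $F$ that pairwise differ in more than $\delta N$ rows. By Haussler's bound it has at most $K$ members. Obtain $B$ by replacing each column of $F$ with a nearest member. Then $\mu(F\ne B)\le\delta\le\gamma$.

Given $C$, partition the columns into at most $K^2$ classes $Z$, on each of which both $B$ and $C$ repeat a single column. The densities $z$ of the classes satisfy $\sum z=1$ and $\sum\sqrt z\le K$. The set $W=\{B\ne C\}$ is a disjoint union of rectangles $I_Z\times Z$. By (2.2),

$$\nu(W)\ge\mu(W)-\lambda K\ge\mu(W)-\gamma/32.$$

Lemma 1 applies to each class $Z$, with $c$ the corresponding column of $B$. Writing $\psi_Z$ for its function $\psi$, we get

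$$\begin{aligned}\nu(W\cap\{F\ne B\})&=\sum_Zz\,E[1_{I_Z}\psi_Z]\\&\le\mu(W)/4+2^{18d}(2/h+h\lambda K)\le\mu(W)/4+3\gamma/32.\end{aligned}$$

The quantity $F_{ij}(B_{ij}-C_{ij})$ vanishes off $W$. On $W$ it equals $2$ where $F=B$ and $-2$ elsewhere. Its expectation under $\nu$ is therefore

$$2\nu(W)-4\nu(W\cap\{F\ne B\})\ge\mu(W)-\gamma.\qquad\square$$

## 3. Deterministic reconstruction of sign matrices.

The algorithm below takes a sign matrix $F$ whose order $N\ge4$ is a power of 4, a dimension bound $d$, an accuracy $\eta\in(0,1)$ and a depth $L\ge1$. The parameters (2.6) are computed once, for $\gamma=4^{-L}\eta$, and are shared by all recursive calls. A returned matrix is stored as a list of column vectors, with a pointer into the list for each column index.

**ALGORITHM $\mathcal R(F,L)$:**

[1] *Base case:* If $L=0$ or the order of $F$ is less than $4^k$, read all of $F$ and return it.

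[2] *Recursion:* For every block $Q$ in (2.1), set $B^Q\leftarrow\mathcal R(F|_Q,L-1)$.

[3] *Fit:* Return a simple matrix $C$ that maximizes, to within $\gamma$, the score

$$\Gamma(C)=\operatorname*{avg}_Q\ \operatorname*{avg}_{(i,j)\in Q}B^Q_{ij}C_{ij}.\qquad\square$$

**THEOREM 1.** *Put $M=2^{d+L}/\eta$, and let $\exp\{-L/8d\}\le\alpha\le1$.*

*i) If $F$ has dimension at most $d$, the output of Algorithm $\mathcal R$ differs from $F$ in at most $\eta N^2$ entries.*

*ii) For any sign matrix $F$, the algorithm reads at most $N^{1+\alpha}M^{O(dL)}$ entries, whose positions do not depend on $F$.*

*iii) For any sign matrix $F$, it can be run deterministically in time $N^{1+3\alpha}\exp\{M^{O(d)}\}\log N$.*

*Proof.* We show by induction that a call with depth parameter $t$ errs on at most a fraction $(4^t-1)\gamma$ of its entries. The base case makes no error. Suppose that each $B^Q$ errs on at most a fraction $\eta'$ of $Q$. Then $|\Gamma(C)-E_\nu[F_{ij}C_{ij}]|\le2\eta'$ for every sign matrix $C$. Let $B$ be given by Lemma 2, and let $C$ be the output. Since $\Gamma(B)-\Gamma(C)\le\gamma$, inequality (2.7) yields $\mu(B\ne C)\le4\eta'+2\gamma$. Hence $\mu(F\ne C)\le4\eta'+3\gamma$. This completes the induction and proves (i).

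One level of recursion replaces $\ell=\log_4N$ by $\ell'=\ell-\lfloor\ell/k\rfloor$, and $\ell'-k\le(1-1/k)(\ell-k)$. The matrices read in line 1 thus have a common order

$$N_0\le4^kN^\alpha.$$

The orders of all the matrices $t$ levels below the top add up to $(k\Delta)^tN$. So at most $(k\Delta)^LNN_0$ entries are read. By (2.6), each of $4^k$, $1/\gamma$, $K$ and $\Delta$ is at most $M^{O(d)}$. The blocks do not depend on $F$, and (ii) follows.

Every returned matrix has at most $K_1=\max\{K,N_0\}$ stored columns. Part (iii) follows by summing the bound of Proposition 1 below over all calls. □

It remains to implement line 3. We use subspace enumeration [2], [15]. The size of the subspace is bounded by the tensoring argument of Barak, Raghavendra and Steurer [3].

**PROPOSITION 1.** *Suppose each $B^Q$ has at most $K_1$ stored columns, and put $\sigma=k\Delta K_1$. For a matrix of order $N$, line 3 can be executed deterministically in time $N\sigma^3\log(N\sigma)\exp\{(K/\gamma)^{O(1)}\}$.*

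*Proof.* Define a linear map $S$ from functions on columns to functions on rows by

$$\langle f,Sg\rangle=\operatorname*{avg}_Q\ \operatorname*{avg}_{(i,j)\in Q}B^Q_{ij}f(i)g(j).$$

Since $|\langle f,Sg\rangle|\le E_\nu|f(i)g(j)|$, we have $\|S\|\le1$. Put $\rho=\gamma/(6K)$, and note that $\lambda\le\rho^2/2$ by (2.6).

*Few large directions.* We claim that if $f_1,\dots,f_r$ are orthonormal and $\|S^*f_a\|\ge\rho$ for all $a$, then

$$r\le16\rho^{-8}. \tag{3.1}$$

Let $g_a=S^*f_a/\|S^*f_a\|$, and define vectors $u_i=r^{-1/2}(f_a(i))_a$ and $v_j=r^{-1/2}(g_a(j))_a$ in $\mathbb R^r$. Then $E|u_i|^2=E|v_j|^2=1$, and

$$\rho\le r^{-1}\sum_a\langle f_a,Sg_a\rangle\le E_\nu|u_i\cdot v_j|.$$

Put $\tilde u_i=u_i\otimes u_i/|u_i|$ and $\tilde v_j=v_j\otimes v_j/|v_j|$, with $0/0=0$. These have the same lengths as $u_i$ and $v_j$. By the Cauchy–Schwarz inequality and (2.2),

$$\rho^2\le E_\nu[\tilde u_i\cdot\tilde v_j]\;E_\nu[|u_i||v_j|]\le E_\nu[\tilde u_i\cdot\tilde v_j]\le|E\tilde u_i|+\lambda.$$

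For independent uniform rows $i,i'$, orthonormality gives $E(u_i\cdot u_{i'})^2=1/r$. Therefore

$$|E\tilde u_i|^2=E\frac{(u_i\cdot u_{i'})^2}{|u_i||u_{i'}|}\le E|u_i\cdot u_{i'}|\le r^{-1/2}.$$

Thus $\rho^2/2\le r^{-1/4}$, which is (3.1).

*Finding the directions.* We can write

$$Sg=\frac b{k\Delta}\sum_{a=1}^R\langle\chi_a,g\rangle\phi_a,\qquad R\le b\sigma.$$

Here $\phi_a$ is a stored column of some $B^Q$, extended by zeros, and $\chi_a$ is the indicator of the columns of $Q$ that point to it. Each index lies in the support of at most $\sigma$ of the $\phi_a$, or of the $\chi_a$. So $S^*$ can be applied in $O(N\sigma)$ time, and the Gram matrices of the two families can be computed in $O(N\sigma^2+R^2)$ time. From them, $O(R^3)$ operations give an orthonormal basis of the span of the $\phi_a$, expressed in terms of the $\phi_a$, and the matrix of $SS^*$ in this basis. Note that $R^3\le N\sigma^3$, since $b^k\le N$.

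We build $f_1,f_2,\dots$ greedily, working in this basis. Let $\Pi$ project onto the vectors found so far, and put $T=(I-\Pi)SS^*(I-\Pi)$. If $T=0$, stop. Otherwise, for $t=\lceil\log_2R\rceil$, the power mean inequality gives

$$\frac{\operatorname{tr}T^{2t+1}}{\operatorname{tr}T^{2t}}\ge\Big(\frac{\operatorname{tr}T^{2t}}R\Big)^{1/2t}\ge\frac{\|T\|}2.$$

The left side is a weighted average of the Rayleigh quotients, for $T$, of the nonzero columns of $T^t$. These columns are orthogonal to the vectors already found. If one of them has quotient at least $\rho^2$, normalize it and append it to the list. Otherwise stop, in which case $\|T\|\le2\rho^2$. Each step costs $O(R^3\log R)$. By (3.1) the process ends with $r\le16\rho^{-8}$ vectors, and then

$$\|(I-\Pi)S\|\le2\rho. \tag{3.2}$$

*Enumeration.* Let $\Xi$ consist of the combinations of $f_1,\dots,f_r$ whose coefficients are multiples of $\rho/\sqrt r$ in $[-1,1]$. If $r=0$, let $\Xi=\{0\}$. By (3.2) and $\|S\|\le1$, every function $S1_Z$ is within distance $3\rho$ of $\Xi$. For each tuple $(\xi_1,\dots,\xi_K)\in\Xi^K$, put $c_a=\operatorname{sign}\xi_a$, with $\operatorname{sign}0=1$. Assign to each column $j$ the vector $c_a$ that maximizes $(S^*c_a)(j)$. This produces the matrix of highest score whose columns are among $c_1,\dots,c_K$. Return the best matrix over all tuples. There are $\exp\{(K/\gamma)^{O(1)}\}$ tuples, so the time bound holds.

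Let $Z_1,\dots,Z_K$ be the column classes of an optimal simple matrix. Its score is at most $\sum_a\|S1_{Z_a}\|_1$. For a tuple with $\|\xi_a-S1_{Z_a}\|\le3\rho$ for all $a$,

$$\langle c_a,S1_{Z_a}\rangle\ge\|\xi_a\|_1-3\rho\ge\|S1_{Z_a}\|_1-6\rho.$$

Summing over $a$ shows that the returned score is within $6\rho K=\gamma$ of the optimum. □

## 4. Deterministic algorithm for matrix games.

We first pass from sign matrices to real ones. Let $G\in[-1,1]^{N\times N}$ have dimension at most $d$, and let $\tau\in(0,1)$. Put $\kappa=\lceil2/\tau\rceil$ and $\theta_a=-1+(2a-1)/\kappa$ for $a\in[\kappa]$. The average of the threshold matrices $G^{>\theta_a}$ is within $1/\kappa\le\tau/2$ of $G$ in every entry. Reconstruct each of them by Algorithm $\mathcal R$ with $\eta=\tau/4$, and average the mean entries of the outputs. By Theorem 1(i), the result is within $\tau$ of the mean entry of $G$. We call it the *estimated mean* of $G$.

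The method of [10] draws each pure strategy from a Gibbs distribution. As in the method of conditional expectations (see Young [18]), it is enough to find a pure strategy that is almost as good as the average draw. We find one by comparing estimated means.

Let $\varepsilon\in(0,1)$, and let $\alpha\in(0,1/2]$ be a parameter. Let $N$ and $P$ be the least powers of 4 with $N\ge4(m+n)/\varepsilon$ and $P\ge N^\alpha$. All estimates use

$$\tau=\alpha\varepsilon/32,\qquad L=\lceil8d\ln(1/\alpha)\rceil. \tag{4.1}$$

We write $A_i$ for the $i$th row of $A$ and $A^j$ for its $j$th column.

**ALGORITHM $\mathcal G$:**

[1] *Initialize:* $X\leftarrow V\leftarrow0\in\mathbb R^n$, $\ Y\leftarrow U\leftarrow0\in\mathbb R^m$.

[2] For $t=1,2,\dots$ repeat:

[3] *Weights:* Form the probability vectors $p_i\propto\exp\{\varepsilon U_i/4\}$ and $q_j\propto\exp\{-\varepsilon V_j/4\}$.

[4] *Rounding:* Form a list $I$ of $N$ rows in which row $i$ occurs $\lfloor Np_i\rfloor$ or $\lceil Np_i\rceil$ times. Form a list $J$ of $N$ columns from $q$ in the same way.

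[5] *Column choice:* Set $J'\leftarrow J$. While $|J'|>1$, split $J'$ into $\min\{P,|J'|\}$ equal parts, and replace it by the part $J''$ for which the submatrix $A[I,J'']$ has the least estimated mean. (To make this submatrix square, repeat each member of $J''$ equally often.) Let $j$ be the column that remains.

[6] *Row choice:* Choose a row $i$ from $I$ symmetrically, against the whole list $J$, always keeping the part with the greatest estimated mean.

[7] *Update:* $X_j\leftarrow X_j+1$, $\ Y_i\leftarrow Y_i+1$, $\ U\leftarrow U+A^j$, $\ V\leftarrow V+A_i^T$.

[8] *Test:* If $\max U-\min V\le\varepsilon t$, output $x=X/t$, $y=Y/t$, $\max U/t$ and $\min V/t$, and stop. □

**THEOREM 2.** *Put $M_0=\alpha^{-d}/\varepsilon$.*

*i) For any $A\in[-1,1]^{mn}$, an output of Algorithm $\mathcal G$ satisfies (1.1).*

*ii) If $A$ has dimension at most $d$, the algorithm stops within $t^*=\lceil16\varepsilon^{-2}\ln(mn)\rceil$ iterations.*

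*iii) For any $A\in[-1,1]^{mn}$, the first $t^*$ iterations read at most $N^{1+2\alpha}M_0^{O(d^2\log(1/\alpha))}\log N$ entries and take time at most $N^{1+4\alpha}\exp\{M_0^{O(d)}\}\log^2N$.*

*Proof.* Line 7 keeps $U=AX$ and $V=A^TY$ exactly, which gives (i).

Let $\hat p$ and $\hat q$ be the frequency vectors of the lists $I$ and $J$. Then $\sum_i|\hat p_i-p_i|\le m/N$ and $\sum_j|\hat q_j-q_j|\le n/N$. Line 5 performs at most $\lceil1/\alpha\rceil\le2/\alpha$ splits. In each split some part has true mean no greater than that of the current list, so the true mean increases by at most $2\tau$. The same reasoning applies to line 6. By (4.1),

$$\hat p^TA^j\le\hat p^TA\hat q+\varepsilon/8,\qquad A_i\hat q\ge\hat p^TA\hat q-\varepsilon/8.$$

Consequently

$$p^TA^j-A_iq\le\varepsilon/4+(m+n)/N\le\varepsilon/2. \tag{4.2}$$

Put $\beta=\varepsilon/4$ and consider the following two-sided form of the potential of [10]:

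$$\Phi=\Big(\sum_{i=1}^m\exp\{\beta U_i\}\Big)\Big(\sum_{j=1}^n\exp\{-\beta V_j\}\Big).$$

By Hoeffding's lemma, $E\exp\{\beta\xi\}\le\exp\{\beta E\xi+\beta^2/2\}$ for any random variable $\xi\in[-1,1]$. So by (4.2), one iteration multiplies $\Phi$ by at most

$$\exp\{\beta(p^TA^j-A_iq)+\beta^2\}\le\exp\{3\beta\varepsilon/4\}.$$

Initially $\Phi=mn$. After $t$ iterations, therefore,

$$\max U-\min V\le\beta^{-1}\ln\Phi\le4\varepsilon^{-1}\ln(mn)+3\varepsilon t/4.$$

For $t=t^*$ this is at most $\varepsilon t$, which proves (ii).

In $t^*$ iterations, Algorithm $\mathcal R$ is called $O(t^*P/(\alpha\tau))\le N^\alpha M_0^{O(1)}\log N$ times, and the bounds for these calls dominate all other costs. In each call $\exp\{-L/8d\}\le\alpha$, $L=O(d\log(1/\alpha))$ and $M\le M_0^{O(1)}$. Part (iii) now follows from Theorem 1. □

Two choices of $\alpha$ yield the main result.

**THEOREM 3.** *Let $A\in[-1,1]^{mn}$ have dimension at most $d$.*

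*i) There is an absolute constant $c>0$ such that, for fixed $d$ and $\varepsilon$, a pair of $\varepsilon$-optimal strategies and the value to within $\varepsilon$ can be computed deterministically in time*

$$(m+n)\exp\big\{O\big((\log(m+n))^{1-c/d^2}\big)\big\}=(m+n)^{1+o(1)}.$$

*ii) For all $d\ge1$ and $\varepsilon\in(0,1)$, they can be computed deterministically by reading at most*

$$N\big(\varepsilon^{-1}\log^dN\big)^{O(d^2\log\log N)}$$

*entries, where $N=\Theta((m+n)/\varepsilon)$. For fixed $d$ and $\varepsilon$ this is $(m+n)\exp\{O((\log\log(m+n))^2)\}$, and the running time is quasi-polynomial.*

*Proof.* For (i), take $\alpha=\min\{1/2,(\log N)^{-c/d^2}\}$. If $c\le1/2$ is small enough, the quantity $M_0^{O(d)}$ in Theorem 2(iii) is $O(\sqrt{\log N})$, and the time bound follows. For (ii), take $\alpha=1/\log_2N$, so that $N^\alpha=2$. □

The dimension need not be known in advance. By Theorem 2(i) and (iii), one may try $d=1,2,\dots$ in turn and abandon each trial after $t^*$ iterations. We can now answer the question of Section 1.

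**COROLLARY 1.** *Let $\mathcal C$ be a class of sign matrices closed under deleting and permuting rows and columns, and fix $0<\varepsilon<1/2$. If $\mathcal C$ contains every sign matrix, a deterministic algorithm that finds the value of the $(m,n)$-games in $\mathcal C$ to within $\varepsilon$ reads $\Omega(mn)$ entries in the worst case. Otherwise, this approximate value and a pair of $\varepsilon$-optimal strategies can be found deterministically in $(m+n)^{1+o(1)}$ time.*

*Proof.* The first case is Proposition 2 of [10]. In the second case $\mathcal C$ omits some matrix, and hence every matrix that contains it. In particular it omits an $s\times s$ matrix for some $s$. As shown in Section 1, all its members then have dimension less than $2s$, and Theorem 3(i) applies. □

## 5. A lower bound in terms of the dimension.

The randomized bound of [10] does not involve $d$. A deterministic bound must grow exponentially with $d$ until it becomes quadratic.

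**PROPOSITION 2.** *Let $d,h,n$ be positive integers with $h\le\min\{n/4,\ 2^d/(d+2)^2\}$. Suppose a deterministic algorithm finds the value of every $(n,n)$ sign game of dimension at most $d$ with error less than $1/2$. Then it reads at least $hn/4$ entries of some such game.*

*Proof.* Call a row or column *heavy* once $h$ of its entries have been read. Answer a new query $(i,j)$ by $+1$ if column $j$ is already heavy, and row $i$ either is not yet heavy or became heavy strictly later than column $j$. Otherwise answer $-1$. Continue until the algorithm stops or has read at least $hn/4$ entries, and let $q$ be the number of entries read.

Let $t_i$ and $t'_j$ be the times at which row $i$ and column $j$ became heavy. For those that never did, put $t_i=\infty$ and $t'_j=q+1$. Let $W$ be the set of positions read while neither their row nor their column was heavy. It has at most $h$ members in any row or column. Define

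$$a'_{ij}=+1\ \text{ if } t'_j<t_i\text{ and }(i,j)\notin W,\qquad a'_{ij}=-1\ \text{ otherwise}.$$

The matrix $A'$ agrees with all the answers.

On any $d+1$ columns, the condition $t'_j<t_i$ produces at most $d+2$ row patterns, and membership in $W$ produces at most $(d+1)h+1$. So $A'$ shows at most $(d+2)^2h\le2^d$ patterns there. The same count holds on any $d+1$ rows. Replacing one column by a constant column adds at most one pattern, and $2^d+1<2^{d+1}$. Thus $A'$ has dimension at most $d$, and so does any matrix obtained from it by one such replacement.

Suppose that $q<hn/4$. Then fewer than $n/4$ rows are heavy, so every column of $A'$ has at least $3n/4-h\ge n/2$ entries $+1$. The uniform row strategy shows that $A'$ has value at least $0$. Also, some column is not heavy, and all answers in that column were $-1$. Setting the whole column to $-1$ gives a game $A''$ of value $-1$ and dimension at most $d$ that agrees with all the answers. The algorithm returns the same number on $A'$ and $A''$, so its error on one of them is at least $1/2$. □

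For $m=n$ and fixed $\varepsilon<1/2$, Theorem 3(ii) shows that $n^{1+o(1)}$ entries suffice whenever $d\le(\log n)^{a}$ for a constant $a<1/3$. Proposition 2 shows that they do not suffice when $d=\Omega(\log n)$. We leave open the range between these bounds, and also whether time $n(\log n)^{O(1)}$ is possible for fixed $d$ and $\varepsilon$.
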